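# Identifiability implies fast convergence for binary phylogenetic networks of bounded level under the Jukes–Cantor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results say which features of a phylogenetic network can be recovered from infinitely long sequences. We show that for networks of any fixed level, under the Jukes–Cantor model with independent sites, every such feature can be recovered from sequences of polynomial length. We consider binary semi-directed level-$\ell$ networks without 2-blobs, whose edge parameters and inheritance probabilities lie in a known compact subinterval of $(0,1)$. The blobs and cycle lengths are otherwise arbitrary. For fixed $\ell$ we give a polynomial-time method that, with high probability, returns a network whose model intersects that of the true network. In particular it recovers all displayed quartets. Generic identifiability results transfer in the same way when the parameters are drawn uniformly at random. If all edges are shorter than a small constant times $1/\ell$, logarithmically many sites suffice, by a method that is not efficient. The bound on the level cannot be dropped. For tree-child networks of unbounded level, with the same parameter bounds, the displayed quartets can require exponentially many sites, although the tree of blobs can always be recovered from polynomially many.

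## 1 Introduction

A phylogenetic network describes the history of a set of taxa whose lineages may merge as well as split. The vertices at which lineages merge are called *reticulations*. Under reversible substitution models the root leaves no trace in the data, so the object of inference is the *semi-directed* network, in which only the edges entering reticulations are directed. Deleting the cut-edges breaks a network into *blobs*, and contracting the blobs gives its *tree of blobs*. A network is *level-$\ell$* if no blob contains more than $\ell$ reticulations. Formal definitions are in Section 2.

Much recent work asks what the distribution of site patterns determines. Under the Jukes–Cantor (JC) model, level-1 networks are identifiable up to the directions in their triangles [5]. Triangle-free strongly tree-child level-2 networks are generically identifiable, and the displayed quartets and the tree of blobs are identifiable at every level [7]. Displayed quartets in turn determine further structure [2, 13, 16]. All these results presuppose the exact distribution, that is, infinitely many sites.

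For trees, the passage to finite data is well understood. A method is *fast converging* if, given bounds on the edge lengths, it succeeds with high probability from a number of sites polynomial in the number $n$ of taxa. Such methods go back to Erdős, Steel, Székely and Warnow [8]. For short, discretized edge lengths, $O(\log n)$ sites suffice [6, 15, 17].

For networks, the published bounds that we know of concern level 1. Warnow, Tabatabaee and Evans [18] assume homoplasy-free sites. Frohn, Holtgrefe, van Iersel, Jones and Kelk [10], whose paper is our starting point, work under the two-state Cavender–Farris–Neyman (CFN) model. Their bound is exponential in the depth plus the length of the longest cycle, so it is not polynomial when cycles are long. They propose the JC model, higher levels and the tree of blobs as next steps. One obstacle is that at higher levels it is not known which networks can be told apart at all.

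In this article we show that this need not be known. We work under the JC model with independent sites and no incomplete lineage sorting. Networks are binary and have no 2-blobs, and all parameters lie in $[\kappa,1-\kappa]$. Both $\kappa$ and the level bound $\ell$ are known. Our main result (Theorem 5.1 and Corollary 5.2) is the following.

> For every fixed $\ell$, any feature that is identifiable on a class of level-$\ell$ networks can be recovered from polynomially many sites. The same holds for generically identifiable features if the parameters are drawn uniformly at random.

Every identifiability theorem for such a class, including any proved in the future, therefore yields a fast convergence theorem. For the set of all displayed quartets, $e^{O(\ell h)}\log n$ sites suffice, where $h=O(\ell\log n)$ is the depth of the network. Cycle lengths play no role. Table 1 lists these and our further results.

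| Networks | Target | Sites | Result |
|---|---|---|---|
| fixed level, depth $O(1)$ | any identifiable feature | logarithmic | Theorem 5.1 |
| fixed level, depth $O(\log\log n)$ | any identifiable feature | polylogarithmic | Theorem 5.1 |
| fixed level, any depth | any identifiable feature | polynomial | Theorem 5.1 |
| fixed level, any depth, short edges | any identifiable feature | logarithmic | Theorem 5.3 |
| tree-child, any level | tree of blobs | polynomial | Theorem 5.4 |
| tree-child, any level | displayed quartets | exponential lower bound | Proposition 5.5 |

*Table 1: Growth in $n$ of the number of sites under the JC model, for fixed $\kappa$. The first five rows are upper bounds.*

A quartet displayed around a long cycle can have exponentially small weight, so it cannot be read from its four sequences. We instead compare whole blobs. Suppose two blobs of bounded level fit the data equally well. We show that they consist of the same long paths, attached to two possibly different *cores* of bounded size. The paths can be divided out of the distribution. Only finitely many pairs of cores remain, and for these, approximate agreement implies exact agreement at nearby parameters. The exact agreements can then be glued along the tree of blobs (Theorem 3.10). The idea of removing common paths is borrowed from the chain reduction of Allen and Steel [1] for tree rearrangement distances.

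Section 2 fixes the notation and the model. Section 3 contains the structural results, and Section 4 turns them into an algorithm. Section 5 gives the bounds on the sequence length, and Section 6 discusses limitations. The theorem on short edges is proved in Appendix A.

## 2 Preliminaries

### 2.1 Phylogenetic networks

**Definition 2.1 (Network).** Let $X$ be a set of $n\ge4$ taxa. A *rooted network* on $X$ is a directed acyclic multigraph with a unique source, the *root*, of out-degree three. Its sinks, the *leaves*, have in-degree one and are labeled bijectively by $X$. Every other vertex is a *tree vertex* (in-degree one, out-degree two) or a *reticulation* (in-degree two, out-degree one). The edges entering reticulations are *reticulation edges*. Forgetting the directions of all other edges gives a (binary, semi-directed) *network*.

The usual root of out-degree two can be moved to one of its children, so all the usual semi-directed networks arise in this way. We fix a rooting whenever we speak of directed paths. A network is *tree-child* if, in some rooting, every non-leaf vertex has a child that is not a reticulation.

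A *blob* is a maximal connected subgraph without cut-edges. It is *internal* if it is not a leaf. The cut-edges incident to a blob are its *exits*, and the endpoint $u_x$ of an exit $x$ in the blob is its *port*. **Throughout, every internal blob has at least three exits.** (Under the JC model a 2-blob, which has two exits, acts exactly like an edge.) Each blob has a unique source, its *top*, and at most one incoming exit. A *split* is a bipartition of $X$ induced by a cut-edge. The splits determine the tree of blobs.

An *up-down path* consists of two directed paths that share only their first vertex, its *peak*. Equivalently, it is a path that does not contain both incoming edges of any reticulation. Any two directed paths from a common vertex contain an up-down path between their ends. A *switching* is a spanning tree obtained by deleting one incoming edge of each reticulation. A quartet $ab|cd$ is *displayed* if some switching contains vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$. Equivalently, the network contains two such disjoint up-down paths. The *quartet profile* of four leaves is the set of quartets displayed on them [10].

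**Definition 2.2 (Depth).** The *depth* of a network is the least $h$ such that every cut-edge lies on an up-down path of at most $h$ edges between two leaves.

For trees this agrees with the depth of [8] up to a constant factor.

In a blob with more than one vertex, a port that is not a reticulation is a *chain vertex*. All other vertices of internal blobs are *special*. Within a blob the chain vertices induce disjoint paths, called *chains*, and no edge of a chain is a reticulation edge. This is the familiar decomposition of a blob into a generator and its sides [12]. We always take $\ell\ge1$.

**Lemma 2.3.** *Let $B$ be an internal blob of a level-$\ell$ network $N$.*

*(a) $B$ has at most $3\ell$ special vertices, at most $4\ell$ chains, and at most $3\ell$ exits with a special port.*

*(b) Some set of at most $3\ell+3$ vertices, closed under taking parents in $B$, contains the ports of three exits.*

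*(c) For every exit $x$ there are two other exits $y,z$ and a vertex of $B$ that reaches $u_x,u_y,u_z$ by directed paths of length at most $5\ell$.*

*(d) The depth of $N$ is at most $23\ell\log_2n$.*

*Proof.* Parts (a)–(c) are clear if $B$ is a single vertex. Otherwise let $B$ have $r$ reticulations. It has $|V(B)|-1+r$ edges, so exactly $2r-2$ vertices have degree three in $B$. The remaining special vertices are reticulations. The degrees in $B$ of the special vertices thus sum to at most $8r-6$, and each chain accounts for two of this sum. This proves (a).

For (b), list the vertices of $B$ in a topological order and stop at the third port.

For (c), take a directed path from the top to $u_x$. If it contains three chain vertices, use the third from its lower end. Otherwise it has at most $3\ell+2$ vertices, and we use the top together with (b).

For (d), start with a cut-edge and extend it at both ends. On entering an internal blob, leave by whichever of the two exits from (c) has fewer leaves beyond it. Each step adds at most $10\ell+1$ edges and at least halves the number of leaves ahead. The result is an up-down path, because the two incoming edges of a reticulation lie in the same blob. ∎

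### 2.2 The JC model on a network

Let $\Omega$ be the set of four nucleotides. For real $t$ put
$$M_t(i,j)=t\,\mathbf 1[i=j]+\tfrac{1-t}{4}\qquad(i,j\in\Omega).$$
These matrices are symmetric and satisfy $M_tM_{t'}=M_{tt'}$. For a vector $g$, we write $M_g$ for the operator that applies $M_{g_x}$ to coordinate $x$ of a function of several states.

Each edge has a parameter $\theta(e)\in(0,1)$, so that its probability of change is $\frac34(1-\theta(e))$. Each reticulation edge also has an inheritance probability $\gamma(e)\in(0,1)$, and these sum to one at each reticulation. The states $Y_v$ at one site take the values $\omega_v$ with probability
$$\frac14\prod_{\substack{uv\text{ not a}\\ \text{reticulation edge}}}M_{\theta(uv)}(\omega_u,\omega_v)\ \prod_{\text{reticulations }r}\ \sum_{e=(u,r)}\gamma(e)M_{\theta(e)}(\omega_u,\omega_r).\tag{1}$$
This does not depend on the rooting. We write $\pi_{N,\varphi}$ for the distribution at the leaves when the parameter vector is $\varphi$. The *model* $\mathcal M(N)$ is the set of all these distributions. The data are $k$ independent samples from $\pi_{N,\varphi}$. Distances between distributions are $L^1$ distances.

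**Definition 2.4.** Let $F$ be a function on a class $\mathcal C$ of networks. It is *identifiable* if $F(N)=F(N')$ for all $N,N'\in\mathcal C$ with $\mathcal M(N)\cap\mathcal M(N')\neq\emptyset$. It is *generically identifiable* if $F(N)=F(N')$ for all $N,N'\in\mathcal C$ such that $\pi_{N,\psi}\in\mathcal M(N')$ for a set of $\psi$ of positive measure.

Fix $\kappa\in(0,\frac12)$. Parameters are *$\kappa$-regular* if they all lie in $[\kappa,1-\kappa]$. The constants $C,C_1,C_2$, and those hidden in $O(\cdot)$, depend only on $\kappa$. Constants named $A$ depend on $\ell$ and $\kappa$.

We use the standard random-cluster description of the model (see [9] for trees). Choose a switching according to $\gamma$, keep each of its edges independently with probability $\theta(e)$, and give each component an independent uniform state. Write $u\sim v$ if $u$ and $v$ lie in the same component, and put
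$$q(u,v)=\mathbb P[u\sim v],\qquad q(u,v,w)=\mathbb P[u\sim v\sim w],\qquad W(ab|cd)=\mathbb P[a\sim b,\ c\sim d,\ a\not\sim c].$$
The quantity $W$ is a form of the linear invariants that go back to Lake [14]. Such invariants also underlie the identifiability of displayed quartets in [7].

**Lemma 2.5.** *Let the parameters be $\kappa$-regular.*

*(a) The quantities $q$ and $W$ are linear functions of the joint distribution of the states at their arguments. If that distribution changes by $\varepsilon$, then $q$ changes by at most $\varepsilon$ and $W$ by at most $2\varepsilon$. Applying $M_t$ to one argument multiplies them by $t$.*

*(b) If $u,v$ are at graph distance $d$, then $q(u,v)\le(1-\kappa)^d$. If two or three vertices are reached from a common vertex by directed paths of total length $m$, then their value of $q$ is at least $\kappa^{2m}$.*

*(c) If there are disjoint up-down paths from $a$ to $b$ and from $c$ to $d$ of total length $m$, then $W(ab|cd)\ge\kappa^{2m+2}$. If there are no such paths, then $W(ab|cd)=0$.*

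*Proof.* Identify $\Omega$ with $\mathbb Z_2^2$ and let $\chi_1,\chi_2,\chi_3$ be its nontrivial characters. Each is an eigenvector of $M_t$ with eigenvalue $t$. Given the components, a product of characters has mean one if it is trivial on every component, and mean zero otherwise. Hence $q(u,v)=\mathbb E\,\chi_1(Y_u)\chi_1(Y_v)$ and $q(u,v,w)=\mathbb E\,\chi_1(Y_u)\chi_2(Y_v)\chi_3(Y_w)$.

Let $W_1,W_2,W_3$ belong to the three pairings of four vertices, and let $W_0$ be the probability that all four lie in one component. Let $E_i$ be the mean of the product with $\chi_1$ on one pair and $\chi_2$ on the other pair of pairing $i$. Let $E_0$ be the mean with $\chi_1$ everywhere. Then $E_i=W_0+W_i$ and $E_0=W_0+W_1+W_2+W_3$, so $2W_1=E_0+E_1-E_2-E_3$. This proves (a).

The upper bound in (b) follows by conditioning on the switching. For the lower bounds, note that the vertices choose their kept incoming edges independently. A vertex keeps a prescribed incoming edge with probability at least $\kappa^2$, and keeps none with probability at least $\kappa$. In (b), prescribe an out-tree inside the union of the paths. In (c), prescribe the edges of both paths and let both peaks keep no incoming edge. Each component has only one source, so the two paths lie in different components. Conversely, every path of kept edges is an up-down path. ∎

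For a blob $B$, let $\mu_B$ be the joint distribution of the states $Y_{u_x}$, indexed by the exits $x$. It depends only on the parameters inside $B$, since the state at the top is uniform.

**Lemma 2.6.** *(a) Choose a vertex $v_x$ beyond each exit $x$ of an internal blob $B$. The states $Y_{v_x}$ have distribution $M_\rho\mu_B$, where $\rho_x=q(u_x,v_x)$.*

*(b) Let $N,N'$ have the same tree of blobs. Suppose that corresponding internal blobs have parameters with $\mu_{B'}=M_{f(B)}\mu_B$ for positive vectors $f(B)$, and put $f=1$ at the leaves. If $\theta(e)=\theta'(e)f(B_1)_ef(B_2)_e$ for each cut-edge $e$ joining blobs $B_1$ and $B_2$, then $N$ and $N'$ have the same leaf distribution. Such values $\theta(e),\theta'(e)\in(0,1)$ always exist, so $\mathcal M(N)\cap\mathcal M(N')\ne\emptyset$.*

*Proof.* The events $u_x\sim v_x$ are independent of each other and of the kept edges in $B$, which gives (a). By (1), the joint distribution at all ports is the product of the $\mu_B$ over all blobs and of the factors $4M_{\theta(e)}$ over all cut-edges. Sum over the internal ports and absorb each $M_{f(B)_e}$ into the factor of $e$. This gives (b). ∎

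## 3 Short witnesses and chain reduction

### 3.1 Short witnesses

Let $S|\bar S$ be a bipartition of $X$ into nonempty sets. A *crossing path* is an up-down path from a leaf in $S$ to a leaf in $\bar S$. A *witness* is a pair of vertex-disjoint crossing paths, and its *length* is their total length. That quartet information determines the splits is known [3, 11, 16]. We include a short proof of the form we need.

**Lemma 3.1.** *A bipartition has a witness if and only if it is not a split.*

*Proof.* Every crossing path of a split uses its cut-edge, so a split has no witness.

Suppose $S|\bar S$ is not a split. Call a vertex *pure* if all leaves below it lie on one side. We claim that no pure vertex $z$ lies on all directed paths from the root to $S$. Otherwise no edge could enter a proper descendant of $z$ from a non-descendant, as this would give a path to $S$ avoiding $z$. The edge entering $z$, or the edge leaving $z$ if $z$ is a reticulation, would then be a cut-edge with exactly $S$ below it. The same holds for $\bar S$.

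Let $v$ be an impure vertex whose children are all pure. It is not the root, since one side would then be reached through a single pure child. So $v$ is a tree vertex with one child for each side. A vertex meeting all directed paths from $\{\text{root},v\}$ to $S$ must be $v$ or a pure descendant of $v$. If $v$ meets all these paths, then so does one of its children. Both cases contradict the claim.

By Menger's theorem there are therefore disjoint directed paths from the root to some $a\in S$ and from $v$ to some $a'\in S$. Likewise there are disjoint directed paths from the root to some $b\in\bar S$ and from $v$ to some $b'\in\bar S$. The two paths from $v$ form a crossing path, and the two paths from the root contain one. These are disjoint, because every proper descendant of $v$ is pure. ∎

We now shorten witnesses. For each cut-edge $e$, fix a shortest directed path that starts with $e$ and ends in a leaf. Let $a(e)$ be that leaf and $d(e)$ the length of the path. Note that $d(e)$ is at most the depth.

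**Lemma 3.2.** *In a level-$\ell$ network, let $P$ be a crossing path for $S|\bar S$, and let $P'$ be an up-down path between two leaves that is disjoint from $P$. Then there are cut-edges $e,e'$, whose tails are at distance at most $40\ell$, with $a(e)\in S$ and $a(e')\in\bar S$, and a crossing path disjoint from $P'$ of length at most $40\ell+d(e)+d(e')$.*

*Proof.* An *escape* is a pair $(w,e)$, where $w\in P$ and $e$ is a cut-edge with no vertex of $P'$ below it, such that $w$ reaches the tail of $e$ by a directed path of length at most $5\ell$ avoiding $P'$. We claim that among any $30\ell$ consecutive vertices of $P$, one has an escape.

Call an outgoing exit of a blob met by $P$ *spare* if it is not on $P$. No vertex of $P$ is below a spare exit, so no spare exit is below another. Hence $P'$ has vertices below at most two spare exits. Also, $P$ and $P'$ share no cut-edge, so at most one blob is met by both.

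Consider a subpath of $P$ without escapes. It contains at most two chain vertices whose exit is spare. If it enters an internal blob from above, then by Lemma 2.3(c) the top of that blob reaches a spare exit within $5\ell$ steps. So it enters at most three internal blobs from above, and it meets at most four. In each of them it has at most $3\ell$ special vertices and at most three chain vertices whose exit is not spare. It thus has at most $12\ell+14$ internal vertices, which proves the claim.

The two pendant edges of $P$ give escapes whose leaves are the ends of $P$. Hence there are escapes $(w,e)$ and $(w',e')$ with $a(e)\in S$, $a(e')\in\bar S$, and $w,w'$ at most $30\ell$ apart on $P$. The peak of the subpath between $w$ and $w'$ reaches $a(e)$ and $a(e')$ by directed paths avoiding $P'$. These contain the required crossing path. ∎

**Lemma 3.3.** *Let $N$ be tree-child, of any level, and let $D=\lceil\log_{5/4}(21n)\rceil$.*

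*(a) A bipartition that has a witness has one of length at most $24(D+1)$.*

*(b) If some crossing path avoids a vertex set $V_0$, then so does one of length at most $6(|V_0|+2D+2)$.*

*Proof.* Take a shortest witness in (a), or a shortest crossing path avoiding $V_0$ in (b), and let $U$ be its vertex set. Let $E$ consist of the vertices of $U$ within $D$ steps of an end of their path, together with $V_0$ in case (b). It suffices to show that $|U\setminus E|\le5|E|$.

Put $G_0=U\setminus E$, and let $G_{j+1}$ be the set of children of vertices in $G_j$ that lie outside $E$. No $G_j$ with $j\le D$ contains a leaf. Otherwise a directed path of length at most $D$ would lead from $G_0$ to a leaf while avoiding $E$. Its last vertex $w$ in $U$ is more than $D$ steps from both ends of its crossing path. Its part after $w$ could then replace the part of that crossing path from $w$ to the end on the same side as the new leaf. This contradicts minimality.

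Give reticulations weight 4 and all other vertices weight 5, and divide the weight of each vertex equally among its incoming edges. By the tree-child property, the outgoing edge of a reticulation carries weight 5, and the outgoing edges of any other non-leaf vertex carry at least 7 in total. So the weights $w_j$ of the sets $G_j$ satisfy $w_{j+1}\ge\frac54w_j-5|E|$, that is,
$$w_{j+1}-20|E|\ge\tfrac54\,(w_j-20|E|).$$
A tree-child network has fewer than $n$ reticulations, hence at most $4n$ vertices, so $w_D\le20n$. As $w_0$ is an integer, this forces $w_0\le20|E|$. Thus $|G_0|\le5|E|$. ∎

**Definition 3.4.** A network is *$L$-shallow* if both of the following hold.

1. Every bipartition that is not a split has a witness of length at most $L$.
2. Every split separates two leaves $a,b$ for which the following graph has at most $L$ components. Its vertex set is $X\setminus\{a,b\}$, and $c,d$ are adjacent if there are disjoint up-down paths from $a$ to $b$ and from $c$ to $d$ of total length at most $L$.

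**Proposition 3.5.** *A level-$\ell$ network of depth at most $h$ is $(80\ell+4h)$-shallow. A tree-child network is $O(\log n)$-shallow.*

*Proof.* The first condition follows from Lemma 3.1, together with two applications of Lemma 3.2 or with Lemma 3.3(a).

For the second, let $P_0$ be a shortest crossing path of the split, with ends $a,b$. Its length is at most $h$ in the first case, and $O(\log n)$ in the second by Lemma 3.3(b). Suppose an up-down path avoiding $P_0$ joined one component of the graph to another. Lemma 3.2 or Lemma 3.3(b) would then give a short path that avoids $P_0$ and leaves the first component, which is impossible. Now take a switching that contains $P_0$. Deleting $P_0$ leaves at most one subtree for each interior vertex of $P_0$, and the taxa of each subtree lie in one component. ∎

### 3.2 Chain reduction

Let $R$ be the least integer with $(1-\kappa)^R\le\kappa/4$, and put
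$$s=150R\ell,\qquad\beta=\kappa^{30\ell}.$$
Fix $0<\eta\le\kappa$ and $0<\sigma\le1$. Let $\varepsilon=\sigma\eta^{C_1\ell}$, where $C_1$ is a sufficiently large constant.

**Definition 3.6.** A *weighted blob* is an internal blob $B$ of a level-$\ell$ network, with exit set $I$, together with $\kappa$-regular parameters and weights $\rho\in[\eta,1]^I$. Its *observed distribution* is $M_\rho\mu_B$. Two weighted blobs with the same exit set are *$\sigma$-close* if their observed marginals on every set of at most $s$ exits differ by at most $\varepsilon$.

In this subsection, $a\approx b$ means $|a-b|\le\eta^{-O(\ell)}\varepsilon$, with a hidden constant independent of $C_1$. By taking $C_1$ large, all such errors can be made smaller than $\sigma$ times any fixed power of $\kappa^\ell$.

We abbreviate $q(u_x,u_y)$ to $q(x,y)$, and likewise for triples. We write $Q$ for the observed values, so that $Q(x,y)=\rho_x\rho_yq(x,y)$ and $Q(x,y,z)=\rho_x\rho_y\rho_zq(x,y,z)$. An exit is *inner* if its port lies on a chain and has at least $R$ vertices of that chain on each side. We use four facts.

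- **(F1)** If $x,y$ lie on one chain, then $q(x,y)$ is the product of the $\theta(e)$ between them.
- **(F2)** If $x$ is inner and $q(x,y)>\kappa/4$, then $y$ lies on the chain of $x$.
- **(F3)** For distinct exits, $Q(x,y,z)\le\rho_xQ(y,z)$. Equality holds if $y,z$ are the two neighbors of $x$ on a chain.
- **(F4)** For each $x$ there are two other exits $y,z$ with $Q(x,y,z)\ge\beta\rho_x\rho_y\rho_z$.

The inequality in (F3) is immediate. The equality and (F1) hold because every switching contains every chain. Facts (F2) and (F4) follow from Lemmas 2.5(b) and 2.3(c).

A family of *segments* is a family of vertex-disjoint subpaths of chains, each with at least one edge. Removing their edges and interior vertices leaves the *core* of $B$. Let $K$ be the set of exits whose ports lie in the core. Each segment edge has its own factor in (1), so
$$\mu_B(\omega)=\tau(\omega_K)\prod_{\text{segment edges }u_xu_y}M_{\theta(u_xu_y)}(\omega_x,\omega_y).\tag{2}$$
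Here $\tau$ is the product of the remaining factors of $B$, summed over the states of the vertices that are not ports. It depends only on the core, and it is a polynomial in the parameters of the core.

**Lemma 3.7.** *Two $\sigma$-close weighted blobs $B,B'$ have families of segments, consisting of the same sequences of exits, with $|K|\le s$ and the following property. Put $g_x=1$ for exits on segments and $g_x=\rho_x/\rho'_x$ otherwise. Then $g\in[\beta/3,3/\beta]^I$, we have $g_x\approx\rho_x/\rho_x'$ for all $x$ and $\theta(e)\approx\theta'(e)$ for all segment edges, and*
$$\tau'\approx M_g\tau.$$

*Proof.* **Step 1: the weights.** By (F3) in $B'$, for distinct $x,y,z$,
$$\rho'_x\ge\frac{Q'(x,y,z)}{Q'(y,z)}\ge\frac{Q(x,y,z)-\varepsilon}{Q(y,z)+\varepsilon}.\tag{3}$$
Take $y,z$ from (F4). Then $Q(x,y,z)\ge\beta\rho_xQ(y,z)$ and $Q(y,z)\ge Q(x,y,z)\ge\beta\eta^3\ge2\varepsilon$. So $\rho'_x\ge\beta\rho_x/3$, and by symmetry $\rho_x/\rho'_x\in[\beta/3,3/\beta]$.

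If $x$ is inner in $B$, take instead its two neighbors. Then $Q(y,z)\ge\kappa^2\eta^2$, and (3) gives $\rho'_x\ge\rho_x-2\varepsilon/(\kappa\eta)^2$. Let $J$ be the set of exits that are inner in both blobs. By symmetry,
$$\rho_x\approx\rho'_x\quad\text{and hence}\quad q(x,y)\approx q'(x,y)\qquad(x,y\in J).\tag{4}$$
By Lemma 2.3(a), $|I\setminus J|\le2(3\ell+8R\ell)\le22R\ell$.

**Step 2: the segments.** Let $x,y\in J$ be neighbors on a chain of $B$. Then $q'(x,y)\approx q(x,y)\ge\kappa$, so by (F2) they lie on one chain of $B'$.

Suppose some $z\in J$ lies strictly between them in $B'$. By (F1), both $q'(x,z)$ and $q'(z,y)$ are at least $q'(x,y)/(1-\kappa)$. By (4), both $q(x,z)$ and $q(z,y)$ then exceed $q(x,y)$. Now (F2) puts $z$ on the chain of $x$ in $B$, and (F1) puts it strictly between $x$ and $y$. This is a contradiction.

So in $B'$ only exits outside $J$ can lie between $x$ and $y$, and each such exit lies between at most one such pair. Call a pair in $J$ *common* if its members are neighbors on a chain in both blobs. We have shown that at most $3|I\setminus J|$ pairs of chain neighbors in $B$ are not common.

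Let the segments be the maximal paths formed by common pairs. An exit in $K$ has a special port in $B$, or ends a chain of $B$, or belongs to a pair of chain neighbors that is not common. Hence $|K|\le3\ell+8\ell+132R\ell\le s$. The claims about $g$ and about the segment edges follow from Step 1.

**Step 3: dividing out the segments.** Let $\nu,\nu'$ be the marginals of $\mu_B,\mu_{B'}$ on $K$. Summing (2) over the interior exits of the segments gives
$$\nu=\tau\cdot\Pi,\qquad\Pi(\omega_K)=\prod_{\text{segments with ends }x,y}M_{q(x,y)}(\omega_x,\omega_y),$$
and similarly $\nu'=\tau'\cdot\Pi'$. The values of $\Pi$ and $\Pi'$ lie in $[(\kappa/4)^s,1]$, and $\Pi\approx\Pi'$ by (4).

Since $|K|\le s$, we have $M_{\rho'}\nu'\approx M_\rho\nu$. The $L^1$ operator norm of $M_t$ is at most $2/\eta$ for $0<t\le1/\eta$. Applying $M_{1/\rho'}$ therefore gives $\nu'\approx M_{\rho/\rho'}\nu\approx M_g\nu$. The operator $M_g$ acts trivially on the coordinates that occur in $\Pi$, so $M_g\nu=(M_g\tau)\cdot\Pi$. Thus $\tau'\cdot\Pi'\approx(M_g\tau)\cdot\Pi$. Since $0\le\tau'\le(4/\kappa)^s$, we may replace $\Pi'$ by $\Pi$ and divide. ∎

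**Lemma 3.8.** *Let $B,B'$ be $\sigma$-close, and let $a,b,c,d$ be distinct exits. Then $B$ contains disjoint up-down paths from $u_a$ to $u_b$ and from $u_c$ to $u_d$ if and only if $B'$ does.*

*Proof.* Take the segments of Lemma 3.7. In both blobs, delete the interior exits of the segments and suppress their ports, except for $a,b,c,d$ and any exit whose port is the top of $B$ or of $B'$. Give all remaining segment edges the parameter $\frac12$. This does not affect the existence of the paths.

The new blobs have $O(\ell)$ vertices, and by (2) their distributions satisfy $\tilde\mu'\approx M_g\tilde\mu$. By Lemma 2.5(a),
$$\tilde W'(ab|cd)\approx g_ag_bg_cg_d\,\tilde W(ab|cd).$$
By Lemma 2.5(c), each side is either zero or at least $\kappa^{O(\ell)}$. For large $C_1$, either both sides vanish or neither does. ∎

We need two facts from real algebraic geometry. Let $\Phi\ge0$ be a continuous semialgebraic function on a compact box, with zero set $Z$.

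- **(A1)** If $Z=\emptyset$, then $\min\Phi>0$. Otherwise $\operatorname{dist}(z,Z)^m\le c\,\Phi(z)$ on the box, for some constants $m,c>0$. This is the Łojasiewicz inequality [4, §2.6].
- **(A2)** If $Z$ has measure zero, then $\{\Phi\le t\}$ has volume at most $c\,t^{1/m}$, for some constants $m,c>0$. Indeed, $Z$ then lies in an algebraic hypersurface, whose $r$-neighborhood in the box has volume at most a constant times $r$ [19]. Now apply (A1).

**Lemma 3.9.** *There is a constant $A$ with the following properties.*

*(a) Let $0<\zeta\le\frac12$ and $\sigma\le\zeta^A$, and let $B,B'$ be $\sigma$-close. Then their parameters can be changed by at most $\zeta$ each, remaining $\kappa$-regular, so that $\mu_{B'}=M_f\mu_B$ exactly. Here $f\in[\beta/3,3/\beta]^I$ and $|f_x-\rho_x/\rho'_x|\le\zeta$ for all $x$.*

*(b) Let $B$ have at most $n$ exits and uniformly random $\kappa$-regular parameters. With probability at least $1-A(n+1)^s\sigma^{1/A}$, the following holds for all weights $\rho$ and every $B'$ that is $\sigma$-close to $B$. There is a set of parameters of $B$ of positive measure, for each of which $\mu_{B'}=M_f\mu_B$ holds for some parameters of $B'$ and some $f\in[\beta/3,3/\beta]^I$.*

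*Proof.* The cores in Lemma 3.7 have at most $s+3\ell$ vertices. Up to relabeling $K$, the number of pairs of cores with marked segment ends is therefore bounded in terms of $\ell$ and $\kappa$. For each pair consider
$$\Phi(\psi,\psi',f)=\|\tau'_{\psi'}-M_f\tau_\psi\|_1.$$
Here $\psi,\psi'$ range over the $\kappa$-regular parameters of the two cores, $f_x=1$ at segment ends, and $f_x\in[\beta/3,3/\beta]$ elsewhere in $K$. By Lemma 3.7, $\Phi\le\sigma$ at the given parameters and $f=g$. By (2), any zero of $\Phi$ yields $\mu_{B'}=M_f\mu_B$, provided we put $f=1$ on the segments and copy the segment parameters from $B$ to $B'$. Part (a) now follows from (A1), applied to the finitely many functions $\Phi$.

For (b), apply (A2) to the continuous semialgebraic function $\Phi_0(\psi)=\min_{\psi',f}\Phi(\psi,\psi',f)$. If its zero set has measure zero, then $\Phi_0\le\sigma$ has probability at most $c\,\sigma^{1/m}$. A family of segments in $B$ is determined by its set of ends, so there are at most $(n+1)^s$ families with $|K|\le s$. Take a union bound over these families and over the possible cores of $B'$. Outside the exceptional event, $\Phi_0\le\sigma$ occurs only when the zero set of $\Phi_0$ has positive measure. ∎

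Gluing the blobs gives a statement about whole networks whose constants do not depend on $n$.

**Theorem 3.10.** *There are constants $A$ and $C$ with the following property. Let $N,N'$ be level-$\ell$ networks on $X$ of depth at most $h$, with $\kappa$-regular parameters $\varphi,\varphi'$, and let $0<\zeta<\kappa$. Suppose their marginals on every set of at most $s$ leaves differ by at most $\zeta^Ae^{-C\ell h}$. Then there are parameters $\psi,\psi'$, within $\zeta$ of $\varphi,\varphi'$ in every coordinate, with $\pi_{N,\psi}=\pi_{N',\psi'}$.*

*Proof.* By Proposition 3.5 and Lemma 2.5, a bipartition that is not a split of one network is not a split of the other. So the trees of blobs agree.

For each cut-edge $e$, choose leaves $a_e,b_e$ on its two sides with $q(a_e,b_e)\ge\kappa^{2h}$. Then $q'(a_e,b_e)\ge\eta:=\kappa^{2h}/2$. By Lemma 2.6(a), these leaves turn corresponding internal blobs into $\sigma$-close weighted blobs, with $\sigma=\zeta^A$. For large $A$ we may apply Lemma 3.9(a) to each pair, with a small constant multiple of $\zeta$ in place of $\zeta$.

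Let $e$ join two internal blobs, in which it has weights $\rho_1,\rho_2$. Then $\theta(e)=\rho_1\rho_2/q(a_e,b_e)$, and likewise in $N'$. Hence
$$\theta'(e)\approx\frac{\theta(e)}{(\rho_1/\rho'_1)(\rho_2/\rho'_2)}.$$
If $e$ is pendant, then $\theta(e)=\rho_1$, and the same holds with the second ratio replaced by 1. So replacing $\theta'(e)$ by $\theta(e)/(f(B_1)_ef(B_2)_e)$ changes it by at most $\zeta$. Lemma 2.6(b) finishes the proof. ∎

## 4 The Chain Reduction Method

Hats denote values computed from the empirical distribution of the sites, using Lemma 2.5(a). We first find the tree of blobs.

> **Algorithm 1: Splits**
>
> **Input:** an alignment, $\kappa$ and $L$.
>
> 1. Call $ab|cd$ *heavy* if $\hat W(ab|cd)\ge\kappa^{2L+2}/2$.
> 2. For each pair $a,b$, form the graph on $X\setminus\{a,b\}$ in which $c,d$ are adjacent if $ab|cd$ is heavy.
> 3. If this graph has at most $L$ components, consider each set $S$ consisting of $a$ and a union of components. Output $S|\bar S$ unless it separates both pairs of some heavy quartet.

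**Proposition 4.1.** *Let $N$ be $L$-shallow with $\kappa$-regular parameters, and let all empirical four-leaf marginals have error at most $\kappa^{2L+2}/6$. Then Algorithm 1 outputs exactly the splits of $N$. It takes $2^L\operatorname{poly}(n,k)$ steps.*

*Proof.* By Lemma 2.5, every heavy quartet is displayed, and every quartet displayed by paths of total length at most $L$ is heavy. So by the first condition of Definition 3.4, a bipartition passes the test in step 3 exactly when it is a split. Given a split, take $a,b$ from the second condition. The graph in step 2 then has at most $L$ components, and none of its edges crosses the split. Hence the split is among the bipartitions tested. ∎

The main method adds a list of candidates for each blob. It takes an accuracy parameter $\sigma\in(0,1]$. Put
$$\eta=\kappa^{2h}/2,\qquad\varepsilon=\sigma\eta^{C_1\ell},\qquad\varepsilon_1=\varepsilon\eta^{C_2\ell},$$
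where $C_2$ is a sufficiently large constant.

> **Algorithm 2: the Chain Reduction (CR) method**
>
> **Input:** an alignment, $\kappa$, $\ell$, $h$ and $\sigma$.
>
> 1. Compute the tree of blobs $T$ by Algorithm 1 with $L=80\ell+4h$. For each edge of $T$, choose two leaves on opposite sides that maximize $\hat q$.
> 2. For each internal vertex of $T$, with set $I$ of incident edges, represent each $x\in I$ by the chosen leaf beyond it, and do steps 3–6.
> 3. Let $\hat\rho_x$ be the maximum of $\hat Q(x,y,z)/\hat Q(y,z)$ over the pairs of other exits with $\hat Q(y,z)\ge\kappa^2\eta^2/2$, clipped to $[\eta,1]$. If there is no such pair, put $\hat\rho_x=1$. Put $\tilde q(x,y)=\hat Q(x,y)/(\hat\rho_x\hat\rho_y)$.
> 4. For each $I_0\subseteq I$ with $|I_0|\le s$, compute a spanning forest of maximum $\tilde q$-weight in the graph on $I\setminus I_0$ whose edges are the pairs with $\tilde q\ge\kappa/2$. Discard $I_0$ unless the forest consists of at most $4\ell$ paths.
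> 5. Extend these paths in every possible way to a level-$\ell$ blob with exit set $I$. To do so, add ports for $I_0$, at most $3\ell$ further vertices, and edges, and choose a top and an orientation. Use $\tilde q$, clipped to $[\kappa,1-\kappa]$, on the path edges, and $\hat\rho$ on $I\setminus I_0$. For the remaining $O(\ell)$ parameters and weights, try all values on a grid of mesh $\varepsilon_1$ in their allowed ranges.
> 6. List the blob if, for some such choice, its observed marginals on all sets of at most $s$ exits are within $\varepsilon/2$ of the empirical ones.
>
> **Output:** $T$ and the lists.

A network is *assembled* from the output if its tree of blobs is $T$ and each of its internal blobs is on the corresponding list. Such a network can be found by trying each vertex of $T$ as the root blob and choosing listed blobs whose tops face it.

**Proposition 4.2.** *Let $N$ be level-$\ell$, of depth at most $h$, with $\kappa$-regular parameters. Suppose all empirical marginals on at most $s$ leaves have error at most $\varepsilon_1$. Then $T$ is the tree of blobs of $N$, every internal blob of $N$ is listed, and every listed blob can be weighted so that it is $\sigma$-close to the true one. The method takes $k(n/\varepsilon_1)^{O(\ell)}$ steps.*

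*Proof.* The tree is correct by Propositions 3.5 and 4.1. Each pair chosen in step 1 has $q\ge\kappa^{2h}-2\varepsilon_1\ge\eta$. So Lemma 2.6(a) makes each true blob $B$ a weighted blob, and the claim about listed blobs follows from step 6.

We show that $B$ is listed. By (F3), for inner exits $x,y$ the estimates $\hat\rho_x$ and $\tilde q(x,y)$ have error $\eta^{-O(1)}\varepsilon_1$. Let $I_0$ be the set of exits that are not inner, so that $|I_0|\le11R\ell\le s$. By (F2), the graph in step 4 has no edges between different chains. By (F1), it contains all pairs of neighbors. Any other edge is the strictly lightest edge of the cycle that it forms with its chain. So the forest consists exactly of the inner parts of the chains. Step 5 therefore produces $B$, with every parameter and weight within $\eta^{-O(1)}\varepsilon_1$ of its true value.

To compute a marginal on at most $s$ exits, suppress all other chain vertices except the top. This leaves $O(\ell)$ edges, each carrying a product of parameters. If each of $m$ factors in $[0,1-\kappa]$ changes by at most $t$, their product changes by at most $m(1-\kappa)^{m-1}t\le t/\kappa$. Changing one parameter or weight by $t$ changes the marginal by at most $2t$. Hence the candidate passes step 6 when $C_2$ is large.

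For each blob there are $n^{O(\ell)}$ sets $I_0$, at most $n\ell^{O(\ell)}$ extensions of each, and $\varepsilon_1^{-O(\ell)}$ grid points. Each test involves $n^{O(\ell)}$ marginals, computed as above. ∎

## 5 Performance under the JC model

**Theorem 5.1.** *There are constants $C=C(\kappa)$ and $A=A(\ell,\kappa)$ such that the following holds. Let $N$ be a level-$\ell$ network on $n$ leaves, of depth at most $h$, with $\kappa$-regular parameters, and let $0<\delta<1$. In each case below, for a suitable $\sigma$ and with probability at least $1-\delta$, the network $N$ can be assembled from the output of the CR method, and every network $N'$ that can be assembled has the stated property.*

*(a) If $k\ge e^{C\ell h}\log(n/\delta)$, then $N'$ has the same quartet profiles as $N$.*

*(b) If $k\ge Ae^{C\ell h}\log(n/\delta)$, then $\mathcal M(N)\cap\mathcal M(N')\ne\emptyset$.*

*(c) If the parameters are drawn uniformly from the $\kappa$-regular ones and $k\ge(n/\delta)^A$, then $\pi_{N,\psi}\in\mathcal M(N')$ for a set of $\psi$ of positive measure. Here the probability includes the choice of parameters.*

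*The method takes $(nk)^{O(\ell)}$ steps. One may always take $h\le23\ell\log_2n$, so that $e^{C\ell h}\le n^{O(\ell^2)}$.*

*Proof.* The last sentence is Lemma 2.3(d), and we assume that $h$ obeys this bound. By Hoeffding's inequality and a union bound over at most $(4n)^s$ patterns, the hypothesis of Proposition 4.2 holds with probability at least $1-\delta/2$ once $k\ge e^{O(\ell)}\varepsilon_1^{-2}\log(n/\delta)$. So it holds once
$$k\ge\sigma^{-2}e^{C\ell h}\log(n/\delta).$$
This also gives the running time. Assume that the hypothesis holds, and let $N'$ be assembled.

For (a), take $\sigma=1$. If an edge of $T$ separates four leaves into two pairs, that quartet is their whole profile in both networks. Otherwise the four leaves lie beyond four different exits of one blob. A quartet on them is then displayed exactly when that blob contains disjoint up-down paths between the corresponding ports. Now apply Lemma 3.8.

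For (b), take $\sigma$ to be the constant required by Lemma 3.9(a) for $\zeta=\frac12$, and apply Lemma 2.6(b).

For (c), take $\sigma$ to be a sufficiently large power of $\delta/n$. With probability at least $1-\delta/2$, the conclusion of Lemma 3.9(b) holds for all of the at most $n$ internal blobs. Let the parameters of each blob range over the set of positive measure given there. Let $\theta(e)$ range over $(0,\beta^2/9)$ on each cut-edge. The values $\theta'(e)$ required by Lemma 2.6(b) then lie in $(0,1)$. ∎

**Corollary 5.2.** *Fix $\ell$ and $\kappa$, and let $F$ be a function on any class $\mathcal C$ of level-$\ell$ networks. If $F$ is identifiable, then for every $N\in\mathcal C$ with $\kappa$-regular parameters, $F(N)$ can be recovered with probability $1-o(1)$ from polynomially many sites. If $F$ is generically identifiable, the same holds for uniformly random $\kappa$-regular parameters.*

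*Proof.* Take $\delta=1/n$ and return $F(N')$ for any assembled $N'\in\mathcal C$. ∎

The network $N'$ can be found in polynomial time whenever $\mathcal C$ is defined by a polynomial-time condition on individual rooted blobs. Identifiability is of course also necessary for recovery at every $\kappa$. For bounded level, the two notions therefore coincide.

Known identifiability results now give the following, for $\kappa$-regular parameters, arbitrary cycle lengths and polynomially many sites.

- A level-1 network is recovered up to the directions in its triangles, by [5]. This includes the presence of each triangle and the reticulation of each 4-cycle.
- For galled outer-labeled planar level-2 networks, the canonical form of [13] is recovered, since the displayed quartets determine it.
- A triangle-free strongly tree-child level-2 network with uniformly random parameters is recovered exactly, by [7].

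With short edges, the dependence on the depth disappears. The proof is in Appendix A.

**Theorem 5.3.** *There is a constant $A=A(\ell,\kappa)$ and a method, not claimed to be efficient, with the following property. Let $N$ be a level-$\ell$ network with $\kappa$-regular parameters and $1-\theta(e)\le1/(1400\ell)$ for all edges. From $k\ge A\log(n/\delta)$ sites, with probability at least $1-\delta$, the method outputs a set of level-$\ell$ networks that contains $N$, and every member $N'$ satisfies $\mathcal M(N)\cap\mathcal M(N')\neq\emptyset$.*

The order $\log n$ is optimal already for trees, since there are $(2n-5)!!$ trees and only $4^{nk}$ alignments [8].

We finally turn to unbounded level.

**Theorem 5.4.** *There is a constant $C=C(\kappa)$ such that the tree of blobs of every tree-child network with $\kappa$-regular parameters, of any level, is recovered in polynomial time from $n^C\log(n/\delta)$ sites with probability at least $1-\delta$.*

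*Proof.* Combine Propositions 3.5 and 4.1, for $L=O(\log n)$, with Hoeffding's inequality. ∎

The next result shows that Corollary 5.2 fails without a bound on the level. It also shows that the exponential dependence on $\ell$ in Theorem 5.1(a) is necessary even at constant depth.

**Proposition 5.5.** *For every $\theta\in(0,1)$ and $\ell\ge1$, there are two tree-child level-$\ell$ networks on $\ell+5$ leaves, of depth at most 5, with different quartet profiles and the following property. If all edge parameters equal $\theta$ and all inheritance probabilities equal $\frac12$, then telling the networks apart with probability $\frac23$ requires $k\ge\frac13\,(1-(1-\theta)^2)^{-\ell}$ sites.*

*Proof.* Take directed paths $u_0\cdots u_\ell$ and $v_0\cdots v_\ell$, and a root whose children are $u_0$, $v_0$ and a leaf. For $1\le i\le\ell$, give $u_i$ and $v_i$ a common reticulation child with a leaf below it. Attach leaves $a,b,c,d$ to $u_0,v_0,u_\ell,v_\ell$, respectively. This network displays $ac|bd$. The second network has $c$ and $d$ exchanged. It does not display $ac|bd$, because its only up-down path from $a$ to $c$ passes through $v_0$.

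Suppose that for some $i$ neither $u_{i-1}u_i$ nor $v_{i-1}v_i$ is kept, and take the least such $i$. Reflect the configuration below these two edges by exchanging $u_j$ with $v_j$ for all $j\ge i$, and $c$ with $d$. This is a probability-preserving involution. It changes the partition of the leaves into components exactly by exchanging $c$ and $d$. So the total variation distance between the two leaf distributions is at most the probability that no such $i$ exists, which is $(1-(1-\theta)^2)^\ell$. For $k$ sites the distance is at most $k$ times this. ∎

## 6 Discussion

Under the JC model, for bounded level and bounded parameters, polynomial sequence length requires no argument beyond identifiability. For tree-child networks of unbounded level, the tree of blobs remains within reach while the displayed quartets do not.

The results are asymptotic. The constants $A$ come from the Łojasiewicz inequality and are not explicit, and we do not know whether the exponent $\ell h$ can be lowered to $\ell+h$. The methods are given $\kappa$ and $\ell$. We have not optimized the bound on the edge lengths in Theorem 5.3, and we leave open whether logarithmic sequence length can be reached there in polynomial time.

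The JC model is used in an essential way, through the three-way probability $q(u,v,w)$ and the nonnegative statistic $W$. Under the CFN model even the tree of blobs of a level-1 network can fail to be identifiable. To see this, let $\theta(e)$ now denote the correlation across $e$. Take a triangle $u,w,r$ with reticulation $r$, inheritance probabilities $\frac12$, $\theta(uw)=\frac14$ and $\theta(ur)=\theta(wr)=\frac89$. Let $r$ have a child $v$ with $\theta(rv)=\frac9{10}$. Then $v$ has correlation $\frac12$ with each of $u$ and $w$. A sign-symmetric distribution on three bits is determined by its pairwise correlations, so $u$ and $w$ are independent given $v$. Attach two leaves to $v$ with $\theta=\frac25$, and one leaf to each of $u$ and $w$ with $\theta=\frac45$. The leaf distribution is that of a star with four equal edges, so it is invariant under all permutations of the leaves, while the nontrivial split is not. A CFN guarantee for all level-1 networks, as stated in [10], therefore needs a further condition on triangles. Our proofs do not use the analysis of [10].

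It remains open whether identifiability implies fast convergence under the CFN and Kimura models, or in the presence of incomplete lineage sorting.

## Appendix A: Proof of Theorem 5.3

We estimate ancestral sequences by recursive majority, an idea due in this context to Mossel [15]. As Roch and Sly [17] do for trees, we compare two hypotheses through the parts on which they agree.

In this appendix networks are rooted. A *cluster* is the set of leaves below a cut-edge, and its *apex* is the head of that edge. A *tip* is a minimal cluster among those with at least two leaves. Distinct tips are disjoint.

**Lemma A.1.** *There is $\varepsilon=\varepsilon(\ell,\kappa)>0$ such that two $\kappa$-regular level-$\ell$ networks whose four-leaf marginals differ by at most $\varepsilon$ have the same splits or have a tip in common.*

*Proof.* Let $N$ have $t$ tips and let $N'$ have at most $t$. For each non-pendant cut-edge, Lemma 2.3(c) gives two outgoing exits of the blob below it, whose ports are within $5\ell$ of the top. Call these its *successors*. A cut-edge is *$j$-deep* if no pendant edge is reached from it in at most $j$ successor steps.

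The cluster of a 1-deep edge has at least two non-singleton child clusters, so each network has at most $t$ such edges. Each $(j+1)$-deep edge has two $j$-deep successors of its own. Hence there are at most $2^{1-j}t$ edges that are $j$-deep. Fix $j\ge4$ with $3^{40\ell+2}\,2^{1-j}\le\frac14$. An edge that is not $j$-deep has $d(e)\le D:=1+j(5\ell+1)$.

Call $S\subset X$ *spoiled for $N'$* if it contains $a(e)$ for a cut-edge $e$ of $N'$ whose tail is within distance $40\ell$ of the tail of a $j$-deep edge. At most $t/4$ tips of $N$ are spoiled for $N'$. Suppose $S$ is not spoiled and $S|\bar S$ is not a split of $N'$. Lemma 3.1 and two applications of Lemma 3.2 give a witness in $N'$ of length at most $80\ell+4D$. For small $\varepsilon$, Lemma 2.5 shows that $S|\bar S$ is not a split of $N$ either. The same holds with the networks exchanged.

If $t\le4$, there are no $j$-deep edges and nothing is spoiled. So the splits agree.

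Let $t>4$. Two clusters never cover $X$, so at most one tip of $N$ is the complement of a cluster of $N'$. Hence at least $3t/4-1$ tips of $N$ are clusters of $N'$, and each contains its own tip of $N'$. By symmetry, at most $t/4+1$ tips of $N'$ fail to be clusters of $N$. Since $3t/4-1>t/4+1$, some tip of $N$ contains a tip of $N'$ that is a cluster of $N$. By minimality these two tips are equal. ∎

Given a network and an alignment, we define an indexed list $\mathcal L(S)$ of sequences for each cluster $S$. For a single leaf it contains the observed sequence. For larger $S$, first form a *pool*. For each pair of disjoint clusters $S_1,S_2\subset S$, put into the pool the two members of a pair in $\mathcal L(S_1)\times\mathcal L(S_2)$ of least Hamming distance, breaking ties by index. Then $\mathcal L(S)$ consists of the sitewise majorities of all ordered triples from the pool, repetitions allowed. If three letters differ, the majority is the first.

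Each list has at most $(2n)^6$ members, and it depends only on the data and the clusters inside $S$. For a cluster $S$ of the true network and $Z\in\mathcal L(S)$, let $\operatorname{err}(Z)$ be the fraction of sites at which $Z$ differs from the state at the apex. Put $\lambda(Z)=1-\frac43\operatorname{err}(Z)\in[-\frac13,1]$.

**Lemma A.2.** *Fix $0<\varepsilon\le0.002$. Let $N$ be as in Theorem 5.3, and let $k/\log(n/\delta)$ be large enough in terms of $\ell,\kappa,\varepsilon$. Then with probability at least $1-\delta$ both of the following hold.*

*(a) Let $S_1,\dots,S_m$ be disjoint clusters with $m\le s$, let $Z_i\in\mathcal L(S_i)$, and let $v$ be a vertex not strictly below any of their apexes. The empirical distribution of $(Y_v,Z_1,\dots,Z_m)$ is within $\varepsilon$ of the joint distribution of $Y_v$ and the apex states passed through independent channels $M_{\lambda(Z_i)}$.*

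*(b) The list of every cluster has a member with $\lambda(Z)\ge0.96$.*

*Proof.* Fix the clusters, the list indices and $v$. The construction of the lists commutes with permuting the sites and with permuting the four letters at any one site. The model is invariant under these operations. They act transitively on the pairs of sequences at a given Hamming distance. So, given all states not strictly below the apexes, the $Z_i$ are independent, and each is uniform on a Hamming sphere around its apex sequence. The distribution of the radius does not depend on those states.

Now condition on the radii. The sequences are then distributed as $k$ independent samples from the distribution in (a), conditioned on each channel making exactly its expected number of errors. That event has probability at least $(k+1)^{-m}$, because an integer mean of a binomial distribution is its mode. By Hoeffding's inequality, (a) fails with probability at most $(k+1)^s\cdot2\cdot4^{s+1}\exp(-2k\varepsilon^2/16^{s+1})$. A union bound over the $n^{O(s)}$ choices proves (a).

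We deduce (b), in the form $\operatorname{err}(Z)\le0.03$, by induction on $|S|$. It is clear for a single leaf. Otherwise apply Lemma 2.3(b) to the blob at the apex of $S$, which gives two child clusters. Apply it again to one of these, unless that one is a leaf. This involves at most $14\ell$ vertices below the apex, each of which keeps no incoming edge with probability at most $1/(1400\ell)$. Hence, except with probability $0.01$, the apex is connected either to a certain leaf or to the apexes of three certain disjoint clusters $S_1,S_2,S_3\subset S$.

In the first case the sequence of that leaf belongs to $\mathcal L(S)$ and has error at most $0.01+\varepsilon$. In the second case, the best members of $\mathcal L(S_1)$ and $\mathcal L(S_2)$ differ in a fraction at most $0.07+\varepsilon$ of the sites, and hence so does the pair chosen for the pool. By (a), that pair satisfies
$$\lambda(Z_1)\lambda(Z_2)\ge1-\tfrac43(0.07+2\varepsilon)\ge0.9.$$
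Since $\lambda\ge-\frac13$, both factors are at least $0.9$, so both errors are at most $0.075$. The same applies to $S_3$. By (a), the majority of the three pool sequences has error at most $0.01+3(0.075)^2+\varepsilon\le0.03$. ∎

*Proof of Theorem 5.3.* Let $\varepsilon$ be a small constant depending on $\ell$ and $\kappa$. The method *accepts* a rooted level-$\ell$ network $N'$ if there are $\kappa$-regular parameters, and numbers $\lambda'(Z)\in[-\frac13,1]$ for the members of its lists, such that:

- every list has a member with $\lambda'(Z)\ge0.96$, and
- for any at most $s$ members from the lists of disjoint clusters, the empirical distribution is within $\varepsilon$ of that of the apex states of $N'$ passed through the channels $M_{\lambda'(Z)}$.

The method outputs all accepted networks. Assume the event of Lemma A.2, so that $N$ is accepted. Let $N'$ be any accepted network.

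Call $S$ *shared* if it is a cluster of both networks and contains the same clusters in both. Its two lists then coincide. For each shared cluster, pick one member that is best for $N$ and one that is best for $N'$, and average over the two choices. Since $M_\lambda$ is affine in $\lambda$, we obtain numbers $\bar\lambda_S,\bar\lambda'_S\in[\frac14,1]$ with the following property.

> $(*)$ For any at most $s$ disjoint shared clusters, the apex states of $N$ passed through $M_{\bar\lambda}$, and those of $N'$ passed through $M_{\bar\lambda'}$, have distributions within $2\varepsilon$ of each other.

The maximal shared clusters partition $X$. In both networks, replace each of them by a leaf, and absorb $\bar\lambda_S$ or $\bar\lambda'_S$ into its pendant edge. The resulting networks are $\kappa/4$-regular. They have no common tip, since that would be a larger shared cluster. By $(*)$ and Lemma A.1, or trivially if only three leaves remain, they have the same splits. So $N$ and $N'$ have the same tree of blobs. Consequently, any side of a cut-edge that contains neither root is a shared cluster.

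Fix an internal blob $B$ of $N$ and an exit $x$. Start at $x$, moving away from $B$. While the current edge has a root beyond it, cross it and move to whichever of the two exits from Lemma 2.3(c) has fewer roots beyond it. After at most two such steps we reach the edge above a shared cluster $S_x$. Its apex is joined to $u_x$ by an up-down path of length at most $23\ell$.

Apply Lemma 2.6(a) to these apexes, including the factors $\bar\lambda$ and $\bar\lambda'$ in the weights. This gives weights $\rho_x\ge\eta_0:=\kappa^{46\ell}/4$ for $B$, and weights $\rho'_x$ for the corresponding blob $B'$. By (F4) and $(*)$, for a suitable $y$,
$$\rho'_x\ge Q'(x,y)\ge\beta\eta_0^2-2\varepsilon\ge\eta:=\beta\eta_0^2/2.$$
So $B$ and $B'$ are weighted blobs for a constant $\eta$, and their observed marginals on at most $s$ exits differ by at most $2\varepsilon$. For small $\varepsilon$, Lemma 3.9(a) applies to every pair of corresponding internal blobs. Lemma 2.6(b) then gives $\mathcal M(N)\cap\mathcal M(N')\ne\emptyset$. ∎

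## References

1. B. L. Allen and M. Steel. Subtree transfer operations and their induced metrics on evolutionary trees. *Annals of Combinatorics* 5, 2001.
2. E. S. Allman, C. Ané, H. Baños and J. A. Rhodes. Beyond level-1: identifiability of a class of galled tree-child networks. arXiv:2504.21116.
3. E. S. Allman, H. Baños, J. D. Mitchell and J. A. Rhodes. The tree of blobs of a species network: identifiability under the coalescent. *Journal of Mathematical Biology* 86, 2023.
4. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. J. Brits, N. Holtgrefe, L. van Iersel and S. Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919.
6. C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probability Theory and Related Fields* 149, 2011.
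7. A. K. Englander, M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones and S. Sullivant. Identifiability of phylogenetic level-2 networks under the Jukes–Cantor model. bioRxiv preprint, 2025.
8. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms* 14, 1999.
9. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10, 2000.
10. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones and S. Kelk. Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model. arXiv:2511.22736.
11. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones and S. Kelk. Reconstructing semi-directed level-1 networks using few quarnets. *Journal of Computer and System Sciences*, 2025.
12. P. Gambette, V. Berry and C. Paul. The structure of level-$k$ phylogenetic networks. *Combinatorial Pattern Matching*, 2009.
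13. N. Holtgrefe, E. S. Allman, H. Baños, L. van Iersel, V. Moulton, J. A. Rhodes and K. Wicke. Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances. arXiv:2507.17308.
14. J. A. Lake. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Molecular Biology and Evolution* 4, 1987.
15. E. Mossel. Phase transitions in phylogeny. *Transactions of the American Mathematical Society* 356, 2004.
16. J. A. Rhodes, H. Baños, J. Xu and C. Ané. Identifying circular orders for blobs in phylogenetic networks. *Advances in Applied Mathematics* 163, 2025.
17. S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields* 169, 2017.
18. T. Warnow, Y. Tabatabaee and S. N. Evans. Advances in estimating level-1 phylogenetic networks from unrooted SNPs. *Journal of Computational Biology* 32, 2025.
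19. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics* 159, 1993.
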